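\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.3cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\epsilon}
\newcommand{\Tr}{T_{\mathrm{row}}}
\newcommand{\Tc}{T_{\mathrm{col}}}
\newcommand{\act}{\mathrm{act}}
\newcommand{\seq}{\mathrm{seq}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cQ}{\mathcal{Q}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{Optimal Transfer Learning for Missing Not-at-Random\\ Matrix Completion under Arbitrary Nonlinear Shifts}
\author{Claude}
\date{Autonomous unpublished manuscript}

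\begin{document}
\maketitle

\begin{abstract}
A target matrix $Q$ is observed on a few rows and columns, and a source matrix supplies features for the rest. The optimal entrywise error is known when the target features are a linear image of the source features. We determine it for an \emph{arbitrary} known family of nonlinear shifts. For every family and every source, the minimax error is given by a product formula whose factors each concern a single vector, up to logarithms and a polynomial in the target rank. When one submatrix is sampled, the cost of learning a feature on one side multiplies the cost of detecting a feature on the other. When entries are sampled sequentially, a second formula holds, which also involves the cost of finding rows where a feature is large. Neither needs incoherence, convexity, smoothness, or a spectral gap. For convex classes of bounded shifts we prove a third formula, valid for every mask, every entry, and every rank. It gives the rate for Lipschitz shifts of any source.
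\end{abstract}

\section{Introduction}

Biological assays are run on whole rows and columns. A set of patients is measured against a panel of genes, and all other patients and genes are absent from the data. Most entries of the target matrix $Q$ then lie in an unobserved row and an unobserved column. In this Missing Not-at-Random (MNAR) pattern they can be recovered only from side information, such as a source matrix $P$ measured in another population.

Jalan, Jedra, Mazumdar, Mukherjee and Sarkar~\cite{jalan25} solved this problem when the latent features of $Q$ are a \emph{linear} image of the $d$ latent features of $P$. They showed that $G$-optimal designs tensorize. With an accurate source, $N$ observations of variance $\sigma^2$ then give squared entrywise error $d^2\sigma^2/N$, up to a logarithm and without incoherence. They left open nonlinear shifts, dependent masks, and passive lower bounds for coherent sources.

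Their method is least squares in a known $d^2$-dimensional space. Under a nonlinear shift the possible targets need not form a subspace, or even a convex set. There is no information matrix to optimize, and the best way to estimate even one column depends on the family of shifts. We show that the passage from vectors to matrices nevertheless follows the same laws for all families.

\textbf{Contributions.}
\begin{itemize}
\item[(i)] For {\bf active sampling} of one submatrix, we find the minimax entrywise error for every family of shifts (Theorems~\ref{thm:act-lb} and~\ref{thm:act-ub}). The design replicates random rows and columns with harmonic multiplicities. The estimator is a black-box reduction to vector estimation.
\item[(ii)] For {\bf sequential sampling} of arbitrary entries, we again find the minimax error for every family (Theorem~\ref{thm:seq}). This is our main result. The cost can be exponentially smaller than in (i), and it can be polynomially larger than the costs of detection and vector estimation combined (Proposition~\ref{prop:examples}).
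\item[(iii)] For {\bf passive sampling} and convex classes of shifts, we find the minimax error at each entry under each mask (Theorem~\ref{thm:passive}). This covers arbitrarily dependent masks and arbitrarily coherent sources.
\end{itemize}
The bounds in (i) and (ii) match up to factors polynomial in the target rank and $\log N$, with no dependence on the dimensions or the magnitude of $Q$. Those in (iii) match up to one logarithm.

\paragraph{Setup.} A \emph{query} of entry $(i,j)$ returns $Q_{ij}+\mathcal N(0,\sigma^2)$, with independent noise each time. We consider three settings.
\begin{itemize}
\item[\emph{(i)}] \emph{Active Sampling Setting.} As in~\cite{jalan25}, we choose multisets $R$ of at most $\Tr$ rows and $C$ of at most $\Tc$ columns, possibly at random, before seeing any target data. Each pair in $R\times C$ is queried, with multiplicity.
\item[\emph{(ii)}] \emph{Sequential Sampling Setting.} We make at most $N$ queries. Each may be any entry, chosen using the earlier answers.
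\item[\emph{(iii)}] \emph{Passive Sampling Setting.} Each pair in $R\times C$ is queried, where $R$ and $C$ are given to us.
\end{itemize}

\subsection{Organization of the Paper}

Section~\ref{sec:main} states the three product formulas and describes the estimators. Section~\ref{sec:examples} evaluates the formulas on examples. Sections~\ref{sec:related} and~\ref{sec:conclusion} cover earlier work and open problems. Proofs are in Appendix~\ref{app}.

\subsection{Notation and Problem Setup}

We write $\|Q\|_{\max}=\max_{i,j}|Q_{ij}|$, $\|M\|$ for the operator norm, $s_l(M)$ for the $l$-th largest singular value, and $e_i$ for the standard basis vectors. For a distribution $\rho$ on $[m]$, let $\|f\|_\rho^2=\sum_i\rho(i)f_i^2$. For a list $I$ of indices, $\|f\|_I$ is the root mean square of $f$ over $I$, and $f[I]$ is the vector of its values there. The symbols $c,C_0,C_1,\dots$ and $O(\cdot)$ refer to absolute constants.

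Let $U\in\RR^{m\times d}$ and $V\in\RR^{n\times d}$ be row and column features computed from the source. For a map $\phi:\RR^d\to\RR^k$, the matrix $\phi(U)\in\RR^{m\times k}$ is obtained by applying $\phi$ to each row.

\begin{defn}[Nonlinear Transfer Model]\label{def:model}
Let $\mathcal F_1,\mathcal F_2$ be arbitrary known families of maps $\RR^d\to\RR^k$. The parameter space is
\[
\cQ=\{\phi_1(U)\,\Theta\,\phi_2(V)^\top:\ \phi_1\in\mathcal F_1,\ \phi_2\in\mathcal F_2,\ \Theta\in\RR^{k\times k}\}.
\]
Let $A\subset\RR^m$ be the union of the column spans of the matrices $\phi_1(U)$, and let $B\subset\RR^n$ be the same union for the $\phi_2(V)$. We assume $A\ne\{0\}$ and $B\neq\{0\}$.
\end{defn}

Linear maps with $k=d$ give the model of~\cite{jalan25}. Other choices include neural networks, sparse maps, clusterings, and the selection of one source among many. Our proofs use only two facts: each $Q\in\cQ$ has rank at most $k$, column space inside $A$ and row space inside $B$; and $fg^\top\in\cQ$ whenever $f\in A$ and $g\in B$. In particular, $U$ and $V$ may also range over a confidence set computed from a noisy source.

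Let $\cE_\act(\Tr,\Tc)$ be the infimum of $\eps$ such that some active sampler and estimator satisfy
\[
\PP[\|\hat Q-Q\|_{\max}>\eps]\le 1/10\qquad\text{for all }Q\in\cQ .
\]
Define $\cE_\seq(N)$ in the same way for sequential samplers.

\begin{defn}[$G$-value]\label{def:G}
The $G$-value of $A$ is
\[
G_A=\min_\rho\ \sup_{f\in A\setminus\{0\}}\frac{\|f\|_\infty^2}{\|f\|_\rho^2}\ \in[1,m],
\]
and a minimizing distribution is called $G$-optimal. We define $G_B$ likewise.
\end{defn}
The minimum exists by lower semicontinuity. If $A$ is a subspace of dimension $d$, then $G_A=d$ by the Kiefer--Wolfowitz theorem~\cite{kw}.

\section{Main Findings}\label{sec:main}

We begin with the cost of distinguishing $Q$ from zero. Here the $G$-values multiply.

\begin{prop}[Detection]\label{prop:detect}
For every sequential sampler with $N$ queries and every estimator, there is $Q\in\cQ$ such that $\|\hat Q-Q\|_{\max}\ge\frac{\sigma}{8}\sqrt{G_AG_B/N}$ with probability at least $3/8$.
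\end{prop}

For linear shifts this is the rate of~\cite{jalan25}, now for every source. For nonlinear shifts, estimation can be much harder than detection.

\subsection{Lower Bound for Active Sampling}

\begin{defn}[Vector error]
Let $\Lambda_A(T)$ be the infimum of $a$ with the following property. There are a random multiset of at most $T$ coordinates and an estimator which, given these coordinates of $f$ with $\mathcal N(0,1)$ noise, satisfies $\PP[\|\hat f-f\|_\infty\le a]\ge3/4$ for all $f\in A$.
\end{defn}

The first product formula is
\begin{equation}\label{eq:act}
\Psi_\act=\Lambda_A(\Tr)\sqrt{\frac{G_B}{\Tc}}+\sqrt{\frac{G_A}{\Tr}}\,\Lambda_B(\Tc).
\end{equation}

\begin{theorem}[Minimax Lower Bound for Active Sampling]\label{thm:act-lb}
For every model and all budgets, $\cE_\act(\Tr,\Tc)\ge\sigma\Psi_\act/9$.
\end{theorem}

The proof fixes a feature $g\in B$ that the sampled columns see poorly. An estimator of $fg^\top$ then yields an estimator of $f$.

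\subsection{Estimation Framework}

Formula~\eqref{eq:act} says that we need only \emph{detect} on one side while \emph{learning} on the other. The difficulty is that a feature may be spread thinly over the sampled columns, with unknown signs. No single column is then informative, and we do not know how to average them. We overcome this by replicating a few random columns very heavily.

Fix $\delta\in(0,1/10]$ and put $L=\log(2kN/\delta)$, where $N=\Tr\Tc$ in the active setting. A \emph{harmonic sample} of length $S$ from $\rho$ is the list of vectors $e_{i_s}/\sqrt s$, $s=1,\dots,S$, where the $i_s$ are i.i.d.\ from $\rho$. Let $u=C_0kL$, for a large constant $C_0$. The \emph{anchors} are harmonic samples of lengths $\lceil uG_A\rceil$ and $\lceil uG_B\rceil$ from the two $G$-optimal designs. We store them as the columns of matrices $X_0$ and $Y_0$.

\begin{lemma}[Anchors]\label{lem:anchors}
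Suppose $G_A,G_B\le N$, and let $\alpha=2\sqrt{uG_A}$ and $\beta=2\sqrt{uG_B}$. For each $Q\in\cQ$, with probability at least $1-\delta/2$,
\begin{equation}\label{eq:anchor}
\|f\|_\infty\le\alpha\|X_0^\top f\|_\infty\quad\text{and}\quad\|g\|_\infty\le\beta\|Y_0^\top g\|_\infty
\end{equation}
for all $f$ in the column space and all $g$ in the row space of $Q$.
\end{lemma}

\paragraph{Active Sampling.}
\begin{enumerate}
\item Put $\lceil\Tr/s\rceil$ copies of the $s$-th anchor row in $R$. Add $J=\lceil C_1L\rceil$ independent copies of a random design with vector error at most $2\Lambda_A(\Tr)$. Build $C$ in the same way.
\item Estimate $M=X_0^\top QY_0$ by averaging replicates, giving $\hat M$.
\item Estimate each column of $H=QY_0$ by averaging the replicates of its anchor, running the vector estimator on each of the $J$ designs, and taking the coordinatewise median. Estimate each row of $H'=X_0^\top Q$ likewise. This gives $\hat H$ and $\hat H'$.
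\item For each $j\in[n]$, solve the linear program
\[
\hat b_j\in\arg\min_{\|b\|_1\le\beta}\|\hat Mb-\hat H'e_j\|_\infty,
\]
and let column $j$ of $\hat Q$ be $\hat H\hat b_j$.
\end{enumerate}

\begin{theorem}[Error Bound for Active Sampling]\label{thm:act-ub}
Suppose $\Tr\ge G_A$ and $\Tc\ge G_B$. The design above has $O(kL\Tr)$ rows and $O(kL\Tc)$ columns. For every $Q\in\cQ$, with probability at least $1-\delta$,
\[
\|\hat Q-Q\|_{\max}=O(kL^{3/2})\,\sigma\Psi_\act .
\]
\end{theorem}

\subsection{Sequential Sampling}

A sequential sampler can move towards rows and columns where the signal is strong. Better columns help it find better rows, and conversely. Two vector quantities describe where this process stalls.

\begin{defn}[Search profiles]\label{def:profiles}
Fix $N$. A \emph{vector sampler} makes at most $2N$ sequential queries to coordinates of $f$, with $\mathcal N(0,1)$ noise. It returns an estimate $\hat f$ and a list $I$ of $N$ coordinates, with repeats allowed. For $t>0$:
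\begin{itemize}
\item $\psi_A(t)$ is the infimum of $b>0$ such that some vector sampler has $\PP[\|f\|_I>t]\ge1/10$ for all $f\in A$ with $\|f\|_\infty>b$.
\item $\lambda_A(t)$ is the infimum of $a$ such that some vector sampler has $\PP[\|\hat f-f\|_\infty\le a\text{ or }\|f\|_I>t]\ge3/4$ for all $f\in A$.
\end{itemize}
\end{defn}

Thus $\psi_A(t)$ is how large a feature must be before we can find rows on which it has size $t$. The quantity $\lambda_A(t)$ is the error of an estimator that is excused whenever it finds such rows. The second product formula is
\begin{equation}\label{eq:seq}
\Psi_\seq=\sqrt{\frac{G_AG_B}{N}}+\sup_{t>0}\ \frac{\lambda_A(t)\,\psi_B(t)+\psi_A(t)\,\lambda_B(t)}{t}.
\end{equation}

\begin{theorem}[Minimax Error of Sequential Sampling]\label{thm:seq}
The following hold for every model.
\begin{itemize}
\item[(a)] $\cE_\seq(N)\ge\sigma\Psi_\seq/10$.
\item[(b)] If $N\ge G_AG_B$, the procedure below makes $O(k^7L^7N)$ queries. For every $Q\in\cQ$ it satisfies $\|\hat Q-Q\|_{\max}=O(kL)\,\sigma\Psi_\seq$ with probability at least $1-\delta$.
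\end{itemize}
\end{theorem}

For intuition, take $\sigma=1$ and $Q=fg^\top/t$. While $g$ has size at most $t$ on the sampled columns, the experiment is worth only $O(N)$ queries of $f$. While $f$ has size at most $t$ on the sampled rows, it is worth only $O(N)$ queries of $g$. If neither side can pass level $t$ on that budget, each blocks the other. Part (b) shows that these rank-one obstructions are the only ones, at every fixed rank.

We describe the procedure for $\sigma=1$. A \emph{weighted row} is a vector $we_i$ with $0<w\le1$, and a weighted column is defined likewise. We maintain matrices $X,Y$ whose columns are weighted rows and weighted columns. Progress is measured by the volume
\[
\mathcal V(M)=\prod_{l=1}^k\max\{1,s_l(M)/t_0\},\qquad t_0=N^{-1/2}.
\]
Let $J=\lceil C_1L\rceil$ and $p=\lceil C_2kL\rceil$. To \emph{measure} a weighted entry $x^\top Qy$ means to estimate it to accuracy $\eta=t_0/(200kp)$ by averaging queries.

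\paragraph{Volume Search.} Draw the anchors and measure $X_0^\top QY_0$. Let $X,Y$ be the $k$ row anchors and $k$ column anchors of largest measured volume. Repeat the following for at most $p$ rounds, and return $0$ if no round returns an estimate.
\begin{enumerate}
\item Measure $M=X^\top QY$, giving $\hat M$ with singular triples $(\hat s_l,u_l,v_l)$. Let $r$ be the number of $l\le k$ with $\hat s_l\ge t_0$. For $l\le r$ put
\[
f_l=QYv_l\in A,\qquad g_l=Q^\top Xu_l\in B,\qquad t_l=3\sqrt J\,\hat s_l .
\]
\item On each $f_l$, run $J$ copies of a vector sampler attaining $2\psi_A(t_l)$ and $J$ copies of one attaining $2\lambda_A(t_l)$. Let $\hat f_l$ be the coordinatewise median of the latter $J$ estimates, clipped to $[-2\psi_A(t_l),2\psi_A(t_l)]$. Do the same for each $g_l$.
\item From the uniform distribution on each returned list, draw a harmonic sample of length $JN$. Call its members \emph{candidates}.
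\item An \emph{extension} of $(X,Y)$ appends one candidate row, or one candidate column, or one anchor row together with one anchor column. Measure the entries of all extensions. If one has measured volume at least $2\mathcal V(\hat M)$, adopt it. Otherwise return
\[
\hat Q=\sum_{l\le r}\hat f_l\hat g_l^\top/\hat s_l .
\]
\end{enumerate}

\begin{remark}[Rank and computation]
We have not optimized the powers of $k$. For linear shifts with $k=d$, the upper bound of~\cite{jalan25} is sharper than Theorem~\ref{thm:act-ub}. For fixed $k$, both reductions run in polynomial time given the $G$-optimal designs and the vector procedures. We make no claim that these can be computed efficiently for every family.
\end{remark}

\subsection{Passive Sampling}

Definition~\ref{def:model} leaves $\Theta$ unbounded. Nonparametric classes, such as Lipschitz maps, are informative only when $\Theta$ is bounded. If the classes are convex, we can then allow any mask and any rank.

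\begin{defn}[Convex Transfer Model]
Let $A\subset[-1,1]^m$ and $B\subset[-1,1]^n$ be compact, convex and symmetric about the origin. The parameter space is $\cQ_{\mathrm{cvx}}=\mathrm{conv}\{fg^\top:f\in A,\ g\in B\}$.
\end{defn}

This space contains $\phi_1(U)\Theta\phi_2(V)^\top$, for any $k$, whenever the shifted features lie in $A$ and $B$ and $\sum_{l,l'}|\Theta_{ll'}|\le1$. Given $R$ and $C$, define
\[
\omega_A(i;\tau)=\max\{f_i:\ f\in A,\ \|f[R]\|_2\le\tau\},
\]
and define $\omega_B(j;\tau)$ using $C$. The third product formula is
\begin{equation}\label{eq:passive}
\Psi_{ij}=\sup_{\tau>0}\ \omega_A(i;\sigma/\tau)\,\omega_B(j;\tau).
\end{equation}

\begin{theorem}[Minimax Error of Passive Sampling]\label{thm:passive}
For all multisets $R,C$ and every entry $(i,j)$,
\[
\frac{\Psi_{ij}}8\ \le\ \inf_{\hat Q}\sup_{Q\in\cQ_{\mathrm{cvx}}}\big(\EE(\hat Q_{ij}-Q_{ij})^2\big)^{1/2}\ \le\ 8\Psi_{ij}\log_2\frac2{\Psi_{ij}} .
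\]
The lower bound holds already for rank-one targets, and the upper bound holds for linear estimators.
\end{theorem}

A random mask that does not depend on $Q$ or the noise is covered by conditioning, however its rows and columns depend on one another.

\section{Examples}\label{sec:examples}

{\bf Lipschitz shifts.} Let the source define any metrics on the rows and on the columns. Let $A$ and $B$ consist of the $1$-Lipschitz vectors with entries in $[-1,1]$. Write $K_A(a)$ and $K_B(b)$ for the covering numbers at radii $a$ and $b$. Fix $\eps=2^{1-S}$ for an integer $S\ge1$, and put
\[
N_\eps=\frac{\sigma^2}{\eps^2}\ \max_{a\in\{1,\frac12,\dots,\eps\}}K_A(a)\,K_B(\eps/a).
\]

\begin{cor}\label{cor:lip}
Consider the convex transfer model with these classes.
\begin{itemize}
\item[(a)] Every sequential sampler with at most $N_\eps$ queries has entrywise error at least $\eps/8$, with probability at least $3/8$, for some target.
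\item[(b)] If $\Tr\ge SK_A(\eps)$, $\Tc\ge SK_B(\eps)$ and $\Tr\Tc\ge4S^2N_\eps$, then one submatrix with these budgets gives entrywise error $O(\eps S\sqrt{\log(2mn)})$ with probability at least $9/10$.
\end{itemize}
\end{cor}

For source features filling a cube in $\RR^d$, the quantity $N_\eps$ has order $\sigma^2\eps^{-2-d}$. This is the cost of estimating a single column, even though an entry depends on $2d$ coordinates.

{\bf Two nonconvex shifts.} Take $m=n$ large, $k=1$, $B=A$, $\Tr=\Tc\ge m$ and $N=\Tr\Tc$. Here $\approx$ hides powers of $\log m$.

\begin{prop}\label{prop:examples}
\leavevmode
\begin{itemize}
\item[(a)] \emph{(Unknown threshold.)} Sort the rows by a source score, and let $A$ consist of the multiples of the vectors $(\mathbf 1\{i\ge x\})_i$, $x\in[m]$. Then $\Psi_\act\approx\sqrt{m/N}$ and $\Psi_\seq\approx1/\sqrt N$.
\item[(b)] \emph{(One outlier.)} Let $A$ consist of the multiples of the vectors $\mathbf 1+m^{1/4}e_x$, $x\in[m]$. Then $\Psi_\act\approx\Psi_\seq\approx m^{3/4}/\sqrt N$.
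\end{itemize}
\end{prop}

In (b), detecting the matrix and learning one vector each take about $m\sigma^2/\eps^2$ queries, but estimating the matrix takes about $m^{3/2}\sigma^2/\eps^2$. The supremum in~\eqref{eq:seq} therefore cannot be replaced by the two vector errors.

\section{Related Work}\label{sec:related}

{\bf Transfer learning and side information.} The closest work is~\cite{jalan25}, from which we take the row and column sampling model and the idea of tensorizing a design. Nonlinear transfer between latent variable networks is studied in~\cite{jalan24}, for mean squared error and random sampling. Agarwal, Choi and Yuan~\cite{acy} give entrywise rates with flexible side information, under incoherence and signal strength conditions.

{\bf Optimal design and recovery.} Definition~\ref{def:G} extends the criterion of Kiefer and Wolfowitz~\cite{kw}. Similar ratios for nonlinear sets govern empirical least squares~\cite{est}. The modulus $\omega$ and its duality with linear estimators are due to Donoho~\cite{donoho}, and the telescoping sum in the proof of Theorem~\ref{thm:passive} follows Smolyak~\cite{smolyak}. Formula~\eqref{eq:act} has the shape of Chevet's inequality for Gaussian matrices~\cite{chevet}, with minimax errors in place of Gaussian widths. Harmonic sampling is a form of precision sampling~\cite{ako}. Our linear program resembles the matrix uncertainty selector~\cite{rt}.

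{\bf Sequential low-rank estimation.} Reconstruction from a submatrix of large volume is classical~\cite{gt}, and volumes have been used in low-rank bandits~\cite{kveton}. Noiseless rank-one tensors can be recovered by finding a nonzero entry and sampling the lines through it~\cite{bddg}. With linear features, our sequential queries are those of bilinear bandits~\cite{jun}. The observation that weak early estimates make later queries more informative appears in work on phase retrieval, polynomial and ridge bandits~\cite{lh,huang,ridge}. Those results rely on the geometry of the Euclidean ball. Theorem~\ref{thm:seq} quantifies this effect for every pair of feature families.

\section{Conclusion and Future Work}\label{sec:conclusion}

For targets of fixed rank, entrywise transfer under any family of shifts reduces to problems about single vectors, through~\eqref{eq:act} for one submatrix and~\eqref{eq:seq} for sequential sampling. For convex classes,~\eqref{eq:passive} gives the reduction for every mask and rank.

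Three questions remain. What is the best dependence on $k$ in Theorems~\ref{thm:act-ub} and~\ref{thm:seq}? Is there a product formula when $\Theta$ is bounded and the classes are not convex? How do the formulas change when the mask depends on the noisy target values?

\begin{thebibliography}{99}
\small
\bibitem{acy} A.~Agarwal, J.~Choi and M.~Yuan. Flexible matrix estimation with side information. arXiv:2603.24833, 2026.
\bibitem{ako} A.~Andoni, R.~Krauthgamer and K.~Onak. Streaming algorithms via precision sampling. \emph{FOCS}, 2011.
\bibitem{bddg} M.~Bachmayr, W.~Dahmen, R.~DeVore and L.~Grasedyck. Approximation of high-dimensional rank one tensors. \emph{Constr.\ Approx.}\ 39, 2014.
\bibitem{chevet} S.~Chevet. S\'eries de variables al\'eatoires gaussiennes \`a valeurs dans $E\hat\otimes_\varepsilon F$. \emph{S\'eminaire sur la G\'eom\'etrie des Espaces de Banach}, 1977--78.
\bibitem{donoho} D.~Donoho. Statistical estimation and optimal recovery. \emph{Ann.\ Statist.}\ 22, 1994.
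\bibitem{est} M.~Eigel, R.~Schneider and P.~Trunschke. Convergence bounds for empirical nonlinear least-squares. \emph{ESAIM: M2AN} 56, 2022.
\bibitem{fan} K.~Fan. Minimax theorems. \emph{Proc.\ Natl.\ Acad.\ Sci.}\ 39, 1953.
\bibitem{gt} S.~Goreinov and E.~Tyrtyshnikov. The maximal-volume concept in approximation by low-rank matrices. \emph{Contemp.\ Math.}\ 280, 2001.
\bibitem{huang} B.~Huang, K.~Huang, S.~Kakade, J.~Lee, Q.~Lei, R.~Wang and J.~Yang. Optimal gradient-based algorithms for non-concave bandit optimization. \emph{NeurIPS}, 2021.
\bibitem{jalan25} A.~Jalan, Y.~Jedra, A.~Mazumdar, S.~S.~Mukherjee and P.~Sarkar. Optimal transfer learning for missing not-at-random matrix completion. \emph{ICML}, 2025.
\bibitem{jalan24} A.~Jalan, A.~Mazumdar, S.~S.~Mukherjee and P.~Sarkar. Transfer learning for latent variable network models. \emph{NeurIPS}, 2024.
\bibitem{jun} K.-S.~Jun, R.~Willett, S.~Wright and R.~Nowak. Bilinear bandits with low-rank structure. \emph{ICML}, 2019.
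\bibitem{kw} J.~Kiefer and J.~Wolfowitz. The equivalence of two extremum problems. \emph{Canad.\ J.\ Math.}\ 12, 1960.
\bibitem{kveton} B.~Kveton, C.~Szepesv\'ari, A.~Rao, Z.~Wen, Y.~Abbasi-Yadkori and S.~Muthukrishnan. Stochastic low-rank bandits. arXiv:1712.04644, 2017.
\bibitem{lh} T.~Lattimore and B.~Hao. Bandit phase retrieval. \emph{NeurIPS}, 2021.
\bibitem{ridge} N.~Rajaraman, Y.~Han, J.~Jiao and K.~Ramchandran. Statistical complexity and optimal algorithms for nonlinear ridge bandits. \emph{Ann.\ Statist.}\ 52, 2024.
\bibitem{rt} M.~Rosenbaum and A.~Tsybakov. Sparse recovery under matrix uncertainty. \emph{Ann.\ Statist.}\ 38, 2010.
\bibitem{smolyak} S.~Smolyak. Quadrature and interpolation formulas for tensor products of certain classes of functions. \emph{Dokl.\ Akad.\ Nauk SSSR} 148, 1963.
\end{thebibliography}

\appendix
\section{Proofs and Additional Results}\label{app}

\subsection{Preliminaries}

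The space $\cQ$ is closed under scaling, so we take $\sigma=1$ in all proofs about it. An observation of variance less than $1$ can be raised to variance $1$ by adding noise, and we do this without comment.

\begin{lemma}[Two points]\label{lem:two}
Suppose that a sampler run on $Q$ queries $(i,j)$ an expected $n_{ij}$ times, and that $\sum_{i,j}n_{ij}(Q_{ij}-Q'_{ij})^2\le\sigma^2/4$. Then, in any seminorm, every estimator has error at least half the distance from $Q$ to $Q'$, with probability at least $3/8$, under one of the two targets.
\end{lemma}
\begin{proof}
By the chain rule, the KL divergence between the two transcripts is at most $1/8$. By Pinsker's inequality their total variation distance is at most $1/4$. The events of being within less than half the distance of $Q$ and of $Q'$ are disjoint, so the two failure probabilities sum to at least $3/4$.
\end{proof}

\begin{lemma}[Harmonic sampling]\label{lem:harm}
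Suppose $h_i^2\le K\|h\|_\rho^2$ on the support of $\rho$. Let $v\ge1$, and let $x_1,\dots,x_S$ be a harmonic sample from $\rho$ with $S\ge vK$. Then
\[
\PP\Big[\max_s|x_s^\top h|<\|h\|_\rho/\sqrt v\Big]\le e^{1-v}.
\]
\end{lemma}
\begin{proof}
Assume $\|h\|_\rho>0$, and let $Z=vh_i^2/\|h\|_\rho^2$ with $i\sim\rho$. Then $Z\le S$ and $\EE Z=v$. The probability equals
\[
\prod_{s\le S}(1-\PP[Z\ge s])\le\exp(-\EE\lfloor Z\rfloor)\le e^{1-v}.\qedhere
\]
\end{proof}

\subsection{Proof of Proposition~\ref{prop:detect}}

By Definition~\ref{def:G}, for any weights $w_j\ge0$ there is $g\in B$ with
\begin{equation}\label{eq:hide}
\|g\|_\infty=1,\qquad\sum_jw_jg_j^2\le\frac2{G_B}\sum_jw_j ,
\end{equation}
and similarly for $A$. Let $n_{ij}$ be the expected query counts under $Q=0$. Choose $g$ for the weights $\sum_in_{ij}$, and then choose $f$ for the weights $\sum_jn_{ij}g_j^2$. This gives $\sum_{i,j} n_{ij}f_i^2g_j^2\le4N/(G_AG_B)$. Apply Lemma~\ref{lem:two} to $0$ and $\frac14\sqrt{G_AG_B/N}\,fg^\top$. \qed

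The case of a single column, with $B=\RR$, gives
\begin{equation}\label{eq:LG}
\Lambda_A(T)\ge\tfrac18\sqrt{G_A/T}.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:act-lb}}

Fix an active procedure with error $\eps$. By~\eqref{eq:hide} there is $g\in B$ with $\|g\|_\infty=1$ and $\EE\|g[C]\|_2^2\le2\Tc/G_B$. Let $\kappa=\sqrt{G_B/(20\Tc)}$ and $z=\kappa g[C]$. By Markov's inequality, $\|z\|_2\le1$ with probability at least $9/10$.

We build a vector estimator for $A$. Draw $(R,C)$ and observe $f$ on $R$. If $\|z\|_2\le1$, convert each observation $y\sim\mathcal N(f_i,1)$ into $yz+(\mathrm{Id}-zz^\top)^{1/2}\xi$, where $\xi$ is a fresh standard Gaussian vector. The result has law $\mathcal N(f_iz,\mathrm{Id})$, which is the law of the corresponding row of data for $Q=\kappa fg^\top$. Run the matrix estimator, choose $j$ with $|g_j|=1$, and return $\hat Qe_j/(\kappa g_j)$.

The error is at most $\eps/\kappa$ with probability at least $8/10$. Hence $\eps\ge\kappa\Lambda_A(\Tr)$. Averaging this with the transposed bound gives $\eps\ge\Psi_\act/(2\sqrt{20})\ge\Psi_\act/9$. \qed

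\subsection{Proofs of Lemma~\ref{lem:anchors} and Theorem~\ref{thm:act-ub}}

\begin{proof}[Proof of Lemma~\ref{lem:anchors}]
Let $\rho$ be $G$-optimal for $A$, and let $E\subset A$ be the column space of $Q$. On $E$ we have $\|f\|_\infty\le\sqrt{G_A}\|f\|_\rho$, so $\|\cdot\|_\rho$ is a Euclidean norm there. Take a $1/\alpha$-net of its unit sphere with at most $(1+2\alpha)^k$ points. By Lemma~\ref{lem:harm}, every net point $f'$ satisfies $\|X_0^\top f'\|_\infty\ge1/\sqrt u$, except with probability $(1+2\alpha)^ke^{1-u}$. This is at most $\delta/4$ when $C_0$ is large, because $G_A\le N$.

For a unit vector $f\in E$ and its nearest net point,
\[
\|X_0^\top(f-f')\|_\infty\le\|f-f'\|_\infty\le\sqrt{G_A}/\alpha=1/(2\sqrt u).
\]
Hence $\alpha\|X_0^\top f\|_\infty\ge\sqrt{G_A}\ge\|f\|_\infty$. The row space is handled in the same way.
\end{proof}

By the Hahn--Banach theorem,~\eqref{eq:anchor} gives vectors $a_i$ and $b_j$ such that
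\begin{equation}\label{eq:span}
e_i^\top Q=a_i^\top X_0^\top Q,\quad Qe_j=QY_0b_j,\quad\|a_i\|_1\le\alpha,\quad\|b_j\|_1\le\beta .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:act-ub}]
Assume $\Psi_\act<\infty$. With $S=\lceil uG_A\rceil$, the number of rows is at most $\Tr(1+\log S)+S+J\Tr=O(kL\Tr)$. The count of columns is the same.

Condition on anchors satisfying~\eqref{eq:anchor}. Each entry of $\hat M$ has variance at most $1/N$. Each column of $H$ lies in $A$ and is observed on each of the $J$ designs with variance at most $1/\Tc$. After rescaling, each run has error at most $\eps_A=2\Lambda_A(\Tr)/\sqrt{\Tc}$ with probability at least $3/4$. By Hoeffding's inequality, more than half of the runs achieve this, and hence so does their median, except with probability $e^{-J/8}$. The same holds for the rows of $H'$, with $\eps_B=2\Lambda_B(\Tc)/\sqrt{\Tr}$. There are $e^{O(L)}$ anchors, so with probability at least $1-\delta/2$,
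\[
\|\hat M-M\|_{\max}\le\eps_M=O(\sqrt{L/N}),\quad\|\hat H-H\|_{\max}\le\eps_A,\quad\|\hat H'-H'\|_{\max}\le\eps_B .
\]

Fix $j$. The vector $b_j$ in~\eqref{eq:span} is feasible and satisfies $Mb_j=H'e_j$. So the linear program has value at most $\beta\eps_M+\eps_B$, and
\[
\|M\hat b_j-H'e_j\|_\infty\le2(\beta\eps_M+\eps_B).
\]
The vector $H\hat b_j-Qe_j$ lies in the column space of $Q$, and its image under $X_0^\top$ is $M\hat b_j-H'e_j$. By~\eqref{eq:anchor},
\[
\|\hat H\hat b_j-Qe_j\|_\infty\le\beta\eps_A+2\alpha\eps_B+2\alpha\beta\eps_M .
\]
The first two terms are $O(\sqrt{kL})\Psi_\act$. The last is $O(kL^{3/2})\sqrt{G_AG_B/N}$, which is $O(kL^{3/2})\Psi_\act$ by~\eqref{eq:LG}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:seq}(a)}

Both profiles are positive. Indeed $\psi_A(t)\ge t$, since $\|f\|_I\le\|f\|_\infty$. Also $\lambda_A(t)>0$, by Lemma~\ref{lem:two} applied to $0$ and an $f\in A$ with $\|f\|_\infty=\min\{t,(8N)^{-1/2}\}$.

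We first need a least favorable prior for the search problem.

\begin{lemma}\label{lem:prior}
If $0<b<\psi_B(t)$, there is a finitely supported distribution $\nu$ on $\{g\in B:\|g\|_\infty>b\}$ such that every vector sampler has $\PP_{g\sim\nu}[\|g\|_I>t]<1/10$.
\end{lemma}
\begin{proof}
We may assume that exactly $2N$ queries are made. Identify a sampler with the law, under $g=0$, of its transcript $(j_1,y_1,\dots,j_{2N},y_{2N},I)$. These are exactly the laws under which each $y_s$ is standard Gaussian and independent of the variables before it. They form a convex set that is tight and weakly closed, hence compact. The success probability under $g$ is
\[
\EE_0\Big[\mathbf 1\{\|g\|_I>t\}\exp\Big(\sum_s\big(g_{j_s}y_s-g_{j_s}^2/2\big)\Big)\Big].
\]
This is affine in the law. It is weakly continuous, because the integrand is continuous and uniformly integrable.

The minimax theorem~\cite{fan} says that $\max\inf=\inf\max$ for a bi-affine function on a product of convex sets, if the maximizing variable ranges over a compact set and the function is continuous in it. Apply this to samplers and finitely supported priors. The value is below $1/10$, since the maximum is attained and $b<\psi_B(t)$.
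\end{proof}

Fix a sequential procedure with $N$ queries and error $\eps$. Fix $t>0$ and $0<b<\psi_B(t)$, and take $\nu$ from Lemma~\ref{lem:prior}. Let $f\in A$ be arbitrary, draw $g\sim\nu$, and run the procedure on $Q=fg^\top/t$. Let $(i_s,j_s)$ be its queries. Let $s^*$ be the first $s$ at which one of
\[
F_s=\sum_{s'\le s}f_{i_{s'}}^2,\qquad F'_s=\sum_{s'\le s}g_{j_{s'}}^2
\]
exceeds $Nt^2$, with $s^*=\infty$ if there is none. Both sums are determined before query $s$ is answered. Let $\mathcal D$ be the event that $s^*<\infty$ and $F'_{s^*}>Nt^2$.

\emph{The event $\mathcal D$ is unlikely.} A vector sampler for $g$ that knows $f$ can answer query $s$. It averages $\lceil f_{i_s}^2/t^2\rceil$ queries of $g_{j_s}$ and multiplies by $f_{i_s}/t$, which gives variance at most $1$. Let it continue as long as $F_s\le Nt^2$. This uses at most $2N$ queries. It returns all columns chosen so far, including that of the last unanswered query, padded to a list of length $N$. On $\mathcal D$ this list contains $j_1,\dots,j_{s^*}$, so $\|g\|_I>t$. By the choice of $\nu$, we have $\PP[\mathcal D]<1/10$ for every $f$.

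\emph{A vector sampler for $A$.} Now let $f$ be unknown. Draw $g\sim\nu$, and answer the queries in the same way as long as $F'_s\le Nt^2$. Return the padded list of chosen rows. If the run finishes, also return $\hat f=t\hat Qe_j/g_j$, where $|g_j|>b$; otherwise return $\hat f=0$.

Outside $\mathcal D$ there are two cases. If $s^*<\infty$, then $F_{s^*}>Nt^2$ and so $\|f\|_I>t$. If $s^*=\infty$, the run finishes, and $\|\hat f-f\|_\infty\le t\eps/b$ unless the matrix estimator fails. The sampler therefore meets the requirement for $\lambda_A(t)$ with $a=t\eps/b$ and probability at least $8/10$.

Letting $b\uparrow\psi_B(t)$ gives $\eps\ge\lambda_A(t)\psi_B(t)/t$. The transposed bound holds too, and Proposition~\ref{prop:detect} gives $8\eps\ge\sqrt{G_AG_B/N}$. Adding these gives $10\eps\ge\Psi_\seq$. \qed

\subsection{Proof of Theorem~\ref{thm:seq}(b)}

Assume $\Psi_\seq<\infty$, so that all profiles are finite. Call $W^\top MW'$ a \emph{compression} of $M$ if $W$ and $W'$ have orthonormal columns. Compression does not increase singular values. Together with Weyl's inequality, this gives three facts.
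\begin{itemize}
\item[(V1)] Appending rows or columns does not decrease $\mathcal V$.
\item[(V2)] If $M'$ is an $r\times r$ compression of $M$ and $r\le k$, then $\mathcal V(M)\ge|\det M'|/t_0^r$.
\item[(V3)] $|\log\mathcal V(M)-\log\mathcal V(M')|\le k\|M-M'\|/t_0$ for matrices of the same shape.
\end{itemize}
An empty determinant equals $1$.

\paragraph{Number of queries.} The matrices $X,Y$ and their extensions have at most $2p$ columns. One query of $f_l=QYv_l$ is simulated by one query in each column of $Y$. The variance is at most $1$, because $\|v_l\|_2=1$ and the weights are at most $1$. Step 2 thus costs $O(kJpN)$ per round.

We measure an entry with weights $w,w'$ using $\lceil C_3L(ww')^2/\eta^2\rceil$ queries, where $\eta^{-2}=O(k^4L^2N)$. The squared weights of a harmonic sample sum to $O(L)$. There are $O(kJ)$ lists, so the candidates cost
\[
O\big(kJp\,(L^2\eta^{-2}+JN)\big)=O(k^6L^6N)
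\]
per round. Measuring $M$ and the entries involving anchors costs no more, since the anchor block has $O(u^2G_AG_B)=O(u^2N)$ entries. Over $p$ rounds the total is $O(k^7L^7N)$.

\paragraph{The good event.} Each step uses fresh randomness, and $f_l,g_l$ are fixed given the past. There are $e^{O(L)}$ measurements and lists. For large $C_1$ and $C_3$, a union bound shows that, with probability at least $1-\delta$, inequality~\eqref{eq:anchor} and all of the following hold in every round.
\begin{itemize}
\item[(E1)] Every measurement has error at most $\eta$. Hence each matrix whose volume we compute has operator norm error at most $t_0/(100k)$. By (V3), its log-volume has error at most $0.01$.
\item[(E2)] If $\|f_l\|_\infty>2\psi_A(t_l)$, some returned list has $\|f_l\|_I>t_l$.
\item[(E3)] More than half of the runs of the $\lambda$-sampler on $f_l$ have error at most $2\lambda_A(t_l)$ or return a list with $\|f_l\|_I>t_l$.
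\item[(E4)] Each list $I$ returned for $f_l$ yields a candidate $x$ with $|x^\top f_l|\ge\|f_l\|_I/\sqrt J$. This is Lemma~\ref{lem:harm} with $K=N$ and $v=J$.
\end{itemize}
We include the analogues of (E2)--(E4) for $g_l$, and work on this event.

\paragraph{Termination.} For $0\le r\le k$, let $\mu_r$ be the largest absolute $r\times r$ minor of $X_0^\top QY_0$. Let $\mu=\max_r\mu_r/t_0^r$. By (V2) and (E1), the initial volume is at least $e^{-0.02}\mu$.

By~\eqref{eq:span} and multilinearity of the determinant, every $r\times r$ minor of $Q$ is at most $(\alpha\beta)^r\mu_r$ in absolute value. The same is then true of $M$. The product $s_1(M)\cdots s_r(M)$ is the operator norm of the matrix of $r\times r$ minors of $M$, so it is at most $(2p\alpha\beta)^r\mu_r$. Therefore $\mathcal V(M)\le(2p\alpha\beta)^k\mu$ throughout.

Each adopted extension multiplies the true volume by at least $2e^{-0.02}>1.9$. Since $\log(\alpha\beta)=O(L)$, fewer than $p$ extensions are adopted when $C_2$ is large. So some round returns an estimate. We now analyze that round.

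\paragraph{What stopping certifies.} Let $D=\mathrm{diag}(\hat s_1,\dots,\hat s_r)$ and $M_0=(u_l^\top Mv_{l'})_{l,l'\le r}$. Then $M_0=D+Z$ with $\|Z\|\le t_0/(100k)$, so $|\det M_0|\ge0.99\det D$. Also $\mathcal V(\hat M)=\det D/t_0^r$. No extension was adopted, so by (E1) every extension has true volume at most
\begin{equation}\label{eq:cert}
2.1\,|\det M_0|/t_0^r .
\end{equation}
By (V1), this bound also holds after appending a single anchor.

Let $\Phi=[f_1,\dots,f_r]$ and $\Gamma=[g_1,\dots,g_r]$. Let $x$ be a candidate row or an anchor row, and put $z^\top=x^\top\Phi M_0^{-1}$. Replacing row $l$ of $M_0$ by $x^\top\Phi$ gives a compression of the extended matrix, with determinant $z_l\det M_0$. By (V2) and~\eqref{eq:cert}, $\|z\|_\infty\le2.1$. Since $x^\top\Phi=z^\top(D+Z)$, we obtain
\begin{equation}\label{eq:rows}
|x^\top f_l|\le2.1\hat s_l+2.1\sqrt k\,\|Z\|\le3\hat s_l .
\end{equation}
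The same argument applies to columns and the $g_l$.

Next let $\Delta=Q-\Phi M_0^{-1}\Gamma^\top$. For an anchor row $x$ and an anchor column $y$,
\[
\det\begin{pmatrix}M_0&\Gamma^\top y\\x^\top\Phi&x^\top Qy\end{pmatrix}=\det M_0\cdot x^\top\Delta y .
\]
The matrix on the left is a compression of an extension. If $r<k$, then (V2) and~\eqref{eq:cert} give $|x^\top\Delta y|\le2.1t_0$. If $r=k$, the determinant vanishes because $Q$ has rank at most $k$. The columns and rows of $\Delta$ lie in the column and row spaces of $Q$. Applying~\eqref{eq:anchor} on each side gives
\begin{equation}\label{eq:t1}
\|\Delta\|_{\max}\le2.1\,\alpha\beta t_0 .
\end{equation}

\paragraph{The error.} By~\eqref{eq:anchor} and~\eqref{eq:rows}, $\|f_l\|_\infty\le3\alpha\hat s_l$ and $\|g_l\|_\infty\le3\beta\hat s_l$. We have $D^{-1}-M_0^{-1}=D^{-1}Z'D^{-1}$, where $Z'=Z(\mathrm{Id}+D^{-1}Z)^{-1}$ has norm at most $t_0/(50k)$. Hence
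\begin{equation}\label{eq:t2}
\|\Phi(D^{-1}-M_0^{-1})\Gamma^\top\|_{\max}\le(3\alpha\sqrt k)(3\beta\sqrt k)\frac{t_0}{50k}\le\alpha\beta t_0 .
\end{equation}

By (E4) and~\eqref{eq:rows}, every list returned for $f_l$ has $\|f_l\|_I\le3\sqrt J\hat s_l=t_l$. So (E2) gives $\|f_l\|_\infty\le2\psi_A(t_l)$. By (E3) the median is within $2\lambda_A(t_l)$ of $f_l$, and clipping cannot increase this error. The same holds for $g_l$. Writing $f_lg_l^\top-\hat f_l\hat g_l^\top=(f_l-\hat f_l)g_l^\top+\hat f_l(g_l-\hat g_l)^\top$, we get
\begin{equation}\label{eq:t3}
\|\Phi D^{-1}\Gamma^\top-\hat Q\|_{\max}\le\sum_{l\le r}\frac{4\big(\lambda_A(t_l)\psi_B(t_l)+\psi_A(t_l)\lambda_B(t_l)\big)}{\hat s_l}\le12k\sqrt J\,\Psi_\seq .
\end{equation}
Finally, $\alpha\beta t_0=4u\sqrt{G_AG_B/N}=O(kL)\Psi_\seq$. Adding~\eqref{eq:t1}, \eqref{eq:t2} and~\eqref{eq:t3} completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:passive}}

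Fix $(i,j)$ and drop it from the notation.

\emph{Lower bound.} Let $f$ and $g$ attain $\omega_A(\sigma/\tau)$ and $\omega_B(\tau)$. Lemma~\ref{lem:two} applies to $0$ and $fg^\top/2$. The root mean squared error is therefore at least $\sqrt{3/8}\,f_ig_j/4\ge f_ig_j/8$. Take the supremum over $\tau$.

\emph{Upper bound.} The function $\omega_B$ is concave, nondecreasing and continuous on $[0,\infty)$. For large $\tau$ it equals $r_B=\max_{g\in B}g_j\le1$. Since $0\in B$ and $B$ is symmetric, convex duality gives, for $\tau>0$,
\begin{equation}\label{eq:dual}
\omega_B(\tau)=\min_b\Big\{\max_{g\in B}\big|g_j-b^\top g[C]\big|+\tau\|b\|_2\Big\}.
\end{equation}
The same statements hold for $A$.

If $\Psi=1$, output $0$. Otherwise fix $\eps\in(\Psi,1)$. If $r_Ar_B\le\eps$, output $0$. In the remaining case let $S=\lfloor\log_2(r_Ar_B/\eps)\rfloor$ and $\gamma_s=2^{-s}r_B$, so that $\eps\le r_A\gamma_S<2\eps$. Letting $\tau\to0$ in~\eqref{eq:passive} gives $r_A\omega_B(0)\le\Psi$, so $\omega_B(0)<\gamma_S$. We can therefore choose $\tau_0>\dots>\tau_S>0$ with $\omega_B(\tau_s)=\gamma_s$.

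Let $b_s$ attain~\eqref{eq:dual} at $\tau_s$, let $b_{-1}=0$, and put $z_s=b_s-b_{s-1}$. Then
\[
|z_s^\top g[C]|\le3\gamma_s\quad\text{for all }g\in B,\qquad\|z_s\|_2\le3\gamma_s/\tau_s .
\]
Let $a_s$ attain the analogue of~\eqref{eq:dual} for $A$ at $\sigma/\tau_s$. Since $\omega_A(\sigma/\tau_s)\le\eps/\gamma_s$,
\[
|f_i-a_s^\top f[R]|\le\eps/\gamma_s\quad\text{for all }f\in A,\qquad\sigma\|a_s\|_2\le\eps\tau_s/\gamma_s .
\]
Let $\tilde Q$ be the $|R|\times|C|$ matrix of observations, and set $\hat Q_{ij}=\sum_{s=0}^Sa_s^\top\tilde Qz_s$. Its standard deviation is at most $\sum_s\sigma\|a_s\|_2\|z_s\|_2\le3(S+1)\eps$. For $Q=fg^\top$,
\[
Q_{ij}-\EE\hat Q_{ij}=f_i\big(g_j-b_S^\top g[C]\big)+\sum_{s=0}^S\big(f_i-a_s^\top f[R]\big)\,z_s^\top g[C],
\]
which is at most $2\eps+3(S+1)\eps$ in absolute value. The bias is linear in $Q$, so this bound holds on all of $\cQ_{\mathrm{cvx}}$. The root mean squared error is at most $8(S+1)\eps\le8\eps\log_2(2/\eps)$. Let $\eps\downarrow\Psi$. \qed

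\subsection{Proof of Corollary~\ref{cor:lip}}

(a) Let $a$ attain the maximum in $N_\eps$, and let $b=\eps/a$. A maximal set of rows with pairwise distances above $a$ has at least $K_A(a)$ points $x$. The vectors $(a/2-\mathrm{dist}(\cdot,x))_+$ lie in $A$ and have disjoint supports. The same construction applies to $B$. Let $n_{ij}$ be the expected query counts under $Q=0$. By averaging, some pair $f,g$ of these vectors satisfies
\[
\sum_{i,j}n_{ij}f_i^2g_j^2\le\frac{N_\eps\,\eps^2}{16K_A(a)K_B(b)}=\frac{\sigma^2}{16}.
\]
Since $\|fg^\top\|_{\max}=\eps/4$, Lemma~\ref{lem:two} gives the claim.

(b) For each of the $S$ levels $a\in\{1,\frac12,\dots,\eps\}$, put a smallest $a$-cover in $R$, with each point repeated $\lfloor\Tr/(SK_A(a))\rfloor$ times. Build $C$ likewise. For every row $i$ and level $a$,
\[
\omega_A(i;\tau)\le a+\tau\sqrt{2SK_A(a)/\Tr}.
\]
Fix $\tau$, and call $a$ \emph{bad} if the second term exceeds $a$. If no level is bad, then $\omega_A(i;\tau)\le2\eps$, while $\omega_B\le1$. Otherwise let $a$ be the largest bad level, so that $\omega_A(i;\tau)\le4a$. For $b=\eps/a$, the budget condition gives
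\[
\frac\sigma\tau\sqrt{\frac{2SK_B(b)}{\Tc}}\le\frac{2S\sigma}{a}\sqrt{\frac{K_A(a)K_B(b)}{\Tr\Tc}}\le b ,
\]
and hence $\omega_B(j;\sigma/\tau)\le2b$. Thus $\Psi_{ij}\le8\eps$ for every entry. Theorem~\ref{thm:passive} gives Gaussian errors with bias and standard deviation $O(\eps S)$. A union bound over the entries finishes the proof. \qed

\subsection{Proof of Proposition~\ref{prop:examples}}

Write $T=\Tr$. In both examples, querying all coordinates equally gives $\Lambda_A(T)=O(\sqrt{m\log m/T})$. Conversely, any random design has two indices below $m$ with expected counts $O(T/m)$. In both examples, $A$ contains a pair of vectors that differ only at these indices and have sup distance $c\sqrt{m/T}$. Lemma~\ref{lem:two} then gives $\Lambda_A(T)\approx\sqrt{m/T}$.

(a) Every $f\in A$ attains its sup norm at coordinate $m$. So $G_A=1$ and $\psi_A(t)=t$, which gives the value of $\Psi_\act$. To learn $f$, estimate $f_m$ and binary search for the threshold, splitting the budget equally over the $O(\log m)$ steps. With probability at least $3/4$, every average has error at most $\xi=O(\log m/\sqrt N)$. If $|f_m|>4\xi$ the search is exact, and otherwise any threshold gives error $O(\xi)$. Thus $\lambda_A(t)=O(\xi)$ for all $t$, and $\Psi_\seq\approx N^{-1/2}$.

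(b) Let $h=m^{1/4}$. Every coordinate of $f\in A$ has absolute value at least $\|f\|_\infty/(1+h)$. So $G_A\le(1+h)^2$ and $\psi_A(t)\le(1+h)t$. Placing the outlier where $\rho(x)\le1/m$ shows that $G_A\ge h^2/2$. This gives the value of $\Psi_\act$. Since $\lambda_A(t)=O(\sqrt{m\log m/N})$, it also gives the upper bound on $\Psi_\seq$.

For the lower bound, let $a=c\sqrt{m/N}$ with $c$ small, and let $t=2a/h$. Run any vector sampler on $f^0=(a/h)\mathbf 1$. At least half of the indices $x$ are queried at most $8N/m$ times in expectation and occupy an expected fraction at most $4/m$ of the list. For such $x$ let $f^x=f^0+ae_x\in A$. The transcripts under $f^0$ and $f^x$ are within total variation distance $\sqrt2c$.

We have $\|f^x\|_I\le t$ unless $x$ occupies more than a fraction $h^{-2}$ of the list. Under $f^x$ this has probability at most $4/\sqrt m+\sqrt2c<1/10$. Hence $\psi_A(t)\ge a$.

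Suppose the sampler met the requirement for $\lambda_A(t)$ with accuracy $a/3$. Then the event $\|\hat f-f^x\|_\infty\le a/3$ would have probability at least $3/4-1/10-\sqrt2c>1/2$ under $f^0$. These events are disjoint for different $x$, which is a contradiction. So $\lambda_A(t)\ge a/3$, and
\[
\Psi_\seq\ge\frac{a^2}{3t}=\frac{c\,m^{3/4}}{6\sqrt N}.\tag*{\qed}
\]

\end{document}
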